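# Outcome Reward Forces Reusable Modules in Compact, Sparsely Activated Reasoners

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning on compound problems rewards only final answers, yet it appears to leave a model with reusable atomic modules. Existing guarantees build the modules into the learner. We derive them. Our learner is an arbitrary algorithm whose weights exceed the size of the skill library by at most a constant factor and which reads a bounded number of weight cells per reasoning step. Skills are lookup tables, prompts cover their entries evenly, and every step influences the answer.

For almost every library and for **all** weights, we prove that each table entry has a small set of rarely read cells, which the model consults at almost every step of a correctly answered prompt that needs that entry. The sets have size polynomial in the depth, for depths up to a small power of the number of states and cells.

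At fixed depth, when skills occur in diverse neighborhoods, we prove two sharper results. If the model has one read per step and no cell can hold two values, its reads on correctly answered prompts are almost always the true derivation under a fixed labeling of the cells. If its reward tends to one, an adapter of vanishing relative size turns the frozen weights into an exact solver for every depth and routing. These results describe what successful training must produce. They do not show that training succeeds.

## 1 Introduction

Kong et al. (2026) trained language models on three-step string transformations and found that reinforcement learning (RL) improved both the individual transformations and their unseen combinations. Their explanation is that RL decomposes compound traces into atomic modules. The accompanying theory identifies the latent variables of a trace distribution within a hierarchical model class. It leaves open whether a learner outside such a class has any reason to organize itself into modules.

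Other theory also starts from modules. Identifiability results give the student the modular form of the teacher (Wiedemer et al., 2023; Schug et al., 2024). Analyses of outcome-based RL place the atomic skills in the model before training (Barzilai et al., 2026; Huang et al., 2026). A general learner has more options. It can fuse neighboring skills, keep separate versions for separate contexts, or spread each fact over its weights with an error-correcting code. Appendices A and B discuss this literature.

We show that limits on memory and on work largely remove these options. We describe a trained model as an array of weight cells and a controller that reads a few of them per problem, as in a sparse memory layer or a mixture of many small experts. The controller sees the entire prompt and has unlimited computation and scratch space. It need not proceed step by step, and it is never shown an intermediate result. Under the conditions of §2, our contributions are:

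1. **Modules are forced, also in deep problems.** For almost every library, correct answers require consulting a small, context-independent set of cells for almost every true step (Theorem 1). The exponent in the size bound depends on the reads *per step*. The standard sampling argument would give an exponent that grows with the total number of reads.

2. **Diverse neighborhoods separate the modules.** Different steps then use disjoint cells, so almost no step can be saved (Corollary 2). At fixed depth, with one read per step and small cells, the reads identify the steps and respect their routing (Theorem 3).

3. **Compound competence contains atomic competence.** At fixed depth, a model with reward tending to one evaluates every atom exactly once a small adapter is attached (Theorem 4). The average cost per atom is asymptotically at most its original cost per step.

## 2 Reasoning as Sparse Access to Trained Weights

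### 2.1 The Model

We write $\log$ for $\log_2$ and measure entropy in nats.

**Skills and atoms.** Let $X$ be a set of $n$ states. There are $K$ skills, each a function $X^d\to X$. An *atom* is a table entry $e=(i,x)\in\mathcal E=[K]\times X^d$, and $N=Kn^d$ is the number of atoms. The *library* is a map $F:\mathcal E\to X$. It takes $N\log n$ bits to store.

**Prompts and routing.** A prompt lists input states and $L$ steps. Step $j$ names a skill $i_j$. The *routing* selects $d$ inputs or earlier outputs as its argument $x_j$. The step uses the atom $E_j=(i_j,x_j)$ and outputs $y_j=F(E_j)$. The answer is $y_L$. Atoms are latent, because their arguments depend on hidden intermediate states.

The prompt $Q$ is drawn from a finitely supported distribution $\mu$ that does not depend on $F$. The *mass* of a set of prompts is its $\mu$-probability. The index $J$ is uniform on $[L]$ and independent of $Q$.

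**The reasoner.** The weights consist of a dense *trunk* of $B$ bits and $S$ *cells* of $w$ bits each, where
$$Sw\le \sigma N\log n,\qquad \sigma\ge1 .$$
They may depend on $F$ in any way. A fixed controller receives the prompt and the trunk, adaptively reads at most $t\ge 1$ cells, and outputs a state. The reward is $1$ if that state is $y_L$. Any random coins of the controller are appended to the prompt.

### 2.2 Conditions on the Training Prompts

A prompt is *sensitive* if, for each step $j$, at most $\Lambda$ states $v$ have the property that resetting $F(E_j)$ to $v$ leaves the answer unchanged. It is *solved* if it is sensitive and the reasoner earns reward $1$ on it.

**Condition 1.** For the library $F$ and parameters $\kappa\ge1$, $r$ and $\Gamma$:

- **(i) Coverage.** Conditional on the routing, the steps can be split into $r$ classes such that, for every subset $\mathcal J$ of one class and all atoms $e_j$,
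$$\Pr[E_j=e_j\text{ for all }j\in\mathcal J]\le(\kappa/N)^{|\mathcal J|}.$$
- **(ii) Neighborhood diversity.** For all $j\ne j'$ and all atoms $e,e'$,
$$\Pr[E_j=e,\ E_{j'}=e']\le 1/(N\Gamma).$$

> **Assumption intuition.** Sensitivity says that every step matters to the answer. Coverage says that no atom is overused and that well-separated steps are nearly independent. With $r=L$ it concerns single steps only. Diversity says that an atom does not keep meeting the same partners. Section 4 verifies all three for random libraries.

## 3 Theoretical Framework: Reward → Identification → Composition

### 3.1 Identification: Must a rewarded model contain the modules?

**Theorem 1 (Reward forces modules).** Let $0<\varepsilon<1$ and set
$$\tau=\frac{rt}{L},\qquad k=\Big\lceil \frac{10(\tau+1)}{\varepsilon}\Big\rceil,\qquad M=\Big(\frac{100\,\sigma\kappa L}{\varepsilon}\Big)^{40k}.$$
Assume $S\ge M^{k+1}$, $\kappa L\Lambda\le\varepsilon\sqrt n$ and $B\le \varepsilon N\log n/(20\kappa L)$. Fix $\mu$ and the controller. The following holds for all but an $n^{-\varepsilon N/(8\kappa L)}$ fraction of libraries.

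If $F$ satisfies coverage, then for every choice of weights there are sets of cells $A(e)$, $e\in\mathcal E$, such that:

- (a) $|A(e)|\le M$ for every atom $e$;
- (b) every cell in one of these sets is read with probability at most $M/S$ and lies in at most $MN/S$ of them;
- (c) $\Pr[\,Q\text{ is solved and no cell of }A(E_J)\text{ is read}\,]\le6\varepsilon$.

**Interpretation.** We call $A(e)$ the *module* of $e$. It is the same at every position and under every routing. At most an $M^2/S$ fraction of prompts touch a given module, yet solved prompts touch the modules of almost all their steps. The address of a single cell therefore narrows the hidden argument of a step to a short list.

For constant $\sigma,\kappa,\tau,\varepsilon$, the size $M$ is polynomial in $L$. High reward is not required: a model that solves one percent of the prompts uses its modules on that one percent.

**Corollary 2 (Diversity separates the modules).** In Theorem 1, assume also neighborhood diversity with $\Gamma\ge L^2M^2N/(\varepsilon S)$. With probability at least $1-\varepsilon$, the modules $A(E_1),\dots,A(E_L)$ are pairwise disjoint. If the reasoner solves prompts of mass $\rho>0$, then
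$$t\ge(1-7\varepsilon/\rho)\,L .$$

The remaining theorems concern fixed depth, which is the setting of the motivating experiments.

**Condition 2 (Fixed-depth regime).** The parameters $d,L,t,\sigma,\kappa$ are fixed and $n\to\infty$, with
$$K\le n^{O(1)},\quad \log n\le w=O(\log n),\quad Sw\ge N\log n,$$
$$B=o(N\log n),\quad \Lambda=n^{o(1)},\quad\Gamma\to\infty .$$
The lower bound on $Sw$ can always be met by adding unused cells.

**Theorem 3 (Exact identification of steps and routing).** Assume Condition 2 with $t=L$ and $w\le(2-\delta)\log n$ for a fixed $\delta>0$. The following holds for all but an $o(1)$ fraction of libraries.

If $F$ satisfies Condition 1, then for every choice of weights there is a labeling $\lambda:[S]\to\mathcal E$ with this property. On all solved prompts outside a set of mass $o(1)$, the cells read are labeled $E_1,\dots,E_L$, each once, and the cell of each step is read after the cells of the steps whose outputs it uses.

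**Interpretation.** Each cell has one meaning, and the sequence of addresses is a correct derivation written in a private alphabet. This is identification up to relabeling for the learner's own computation.

### 3.2 Composition: Can the modules be recombined?

An arbitrary controller may refuse prompts outside its training distribution, so generalization cannot be guaranteed for the controller itself. We ask instead whether its weights support generalization.

**Theorem 4 (Decomposition into atoms).** Assume Condition 2. Let $F$ be any library that satisfies Condition 1 and has $\Pr[E_J=e]=\Omega(1/N)$ for every atom. Suppose that the reasoner solves prompts of mass $1-o(1)$.

Then there is an *adapter* of $o(N\log n)$ bits with which a decoder, independent of $F$ and of the weights, computes $F(e)$ for **every** atom $e$. It does so by reading $t(e)\le t$ of the frozen cells, where
$$\mathbb E\,t(E_J)\le t/L+o(1).$$
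Applied step by step, the decoder answers every prompt of every depth and routing exactly.

**Interpretation.** The adapter is far too small to store a typical library, so almost all of the knowledge comes from the frozen weights. This holds even if the training prompts all have depth three. The theorem asserts that the adapter exists, and it places no limit on the decoder's computation.

## 4 Findings: Which Data and Budgets Force Modules

### 4.1 Finding 1: Random Compositions Satisfy the Conditions

*Standard prompts* have independent uniform inputs and skill names. Their routing is drawn independently from any distribution in which each step takes $d$ distinct earlier values, each value is used at most $\Delta$ times, and every step feeds into the answer.

**Proposition 5.** Take standard prompts and a uniformly random library.

- (a) If $K\ge3(d+2)n\ln n$, then with probability at least $1-1/n$ coverage holds with $\kappa=2^d$ and $r=(d+1)\Delta+1$, at every depth.
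- (b) For chains ($d=1$) with $K\ge6L^2\ln n$, with probability at least $1-1/n$ coverage holds with $\kappa=3$ and $r=L$.
- (c) Coverage implies diversity with $\Gamma=K/\kappa$. Also $\Pr[E_J=e]\ge1/(LN)$ for every atom.
- (d) The expected mass of prompts that are not sensitive is at most $L^2/K+L^2/\Lambda$.

Take $\Lambda=\lceil L^2\log n\rceil$. In case (a), with bounded $d,\Delta,\sigma$, with $t=O(L)$, $S\ge n$ and a trunk as small as Theorem 1 requires, that theorem applies up to depth $n^{c}$ for a constant $c>0$. In case (b), Theorems 3 and 4 apply with polylogarithmically many skills.

### 4.2 Finding 2: Narrow Neighborhoods Permit Fusion

Consider chains of even depth in which each skill at an odd step is followed by one of only $G$ skills. Storing the permitted two-step tables takes $GN$ cells of $\lceil\log n\rceil$ bits and earns full reward with $t=L/2$.

Thus an overhead $\sigma\approx G$ defeats the conclusion of Corollary 2. With $G=K$, this happens for standard prompts at $\sigma=O(\Gamma)$. For fixed other parameters and $S\ge N$, Corollary 2 excludes it once $\Gamma$ exceeds a polynomial in $\sigma$. In the extreme case, a training set of at most $S$ prompts can be memorized with one read per prompt.

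The other restrictions also matter. A reasoner that reads every cell has no rarely read cells. A library given by a short formula needs no cells at all. A cell of $2\lceil\log n\rceil$ bits can serve two atoms.

> **Takeaway.** For sparse reasoners, separate modules are forced when the training compositions are diverse compared with the model's spare memory. When spare memory matches that diversity, fused routines earn the same reward at lower cost.

## 5 Conclusion

For generic table skills, correct final answers force a compact, sparsely activated reasoner to consult modules for the latent steps. At fixed depth, near-perfect reward on diverse compounds also makes every atom available for recombination through a small adapter.

**Implications for curriculum design.** The theorems do not refer to the training algorithm. They suggest one reason why RL on fresh compositions helps: it raises neighborhood diversity beyond what the model can absorb by fusing skills. They also suggest that a penalty on work, combined with a memory limit, favors faithful step-by-step computation.

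**Limitations and future work.** We do not analyze optimization, and we do not cover dense networks that use all their weights on every input. The constants are large, so the results are asymptotic. Theorem 1 says which cells are read, not what happens when they are ablated. Theorems 3 and 4 are proved only at fixed depth, and extending them to the depths of Theorem 1 remains open.

## Appendix A: Related Work

**Compositional post-training.** Composition of lookup tables is a standard test of compositionality (Liška et al., 2018). Yuan et al. (2025) introduced the string tasks that Kong et al. (2026) extend. Barzilai et al. (2026) and Huang et al. (2026) study how RL learns to select or sequence given skills. Rajaraman et al. (2026) design curricula for long compositions. He et al. (2026) transfer accuracy from atoms to compounds under a context-invariance assumption. We go from compounds to atoms and obtain context-independent modules as a conclusion.

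**Emergent structure.** Lepori et al. (2023) find modular subnetworks experimentally. Richens et al. (2025) extract a world model from the behavior of a sufficiently general agent. Theorem 4 is in that spirit, with added bounds on storage and reads.

**Techniques.** Our reasoner is a cell-probe data structure (Yao, 1981). The principle that a compact encoding cannot be decoded with few, evenly spread reads is due to Katz and Trevisan (2000). We also use cell sampling (Panigrahy et al., 2010; Larsen, 2012), reconstruction arguments (Gennaro and Trevisan, 2000), information-theoretic direct sums (Bar-Yossef et al., 2004) and soft covering (Wyner, 1975). Splitting a small fragment from a planted set is inspired by Alweiss et al. (2021) and Park and Pham (2024). The main new tool is Lemma 7, which amortizes the Katz–Trevisan argument over the steps of a prompt.

## Appendix B: Detailed Discussions with Existing Work

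**Comparison with Kong et al. (2026).** Their identification theorem compares two hierarchical models that induce the same distribution of full traces. Ours use only the correctness of final answers and assume no modular form for the learner. Their composition theorem needs a witness for every local interface of a new prompt. Theorem 4 covers every interface, at the price of an adapter. Our diversity condition is a quantitative relative of their neighborhood coverage.

**Comparison with Redhardt et al. (2025).** They prove that an accurate student implies that task constituents are decodable from the task encoding, and they observe linear decodability from hidden activations. Our theorems concern intermediate states absent from the prompt, and they locate those states in the model's own reads.

## Appendix C: Proofs of Theorem 1 and Corollary 2

**Proof roadmap.** Put the cells read on a prompt into a small random cache. By Lemma 6, the cache confines the atoms of a solved prompt to a small set. By Lemma 7, if the reads avoid the module of an atom, the cache is almost independent of that atom. Both can hold only on an event of small probability.

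A *$p$-random set* contains each cell independently with probability $p$. Divergences between random variables refer to their laws, and $\mathrm{kl}$ is the binary divergence.

### C.1 The Modules

Fix $F$ satisfying coverage, the weights, and parameters $u\in(0,1)$ and $D\ge1$. A cell is *heavy* if it is read with probability more than $t/(uS)$, and *light* otherwise. Let $C(Q)$ be the set of light cells read on $Q$. Define
$$A(e)=\{c:\ \Pr[c\in C(Q),\ E_J=e]\ge 1/(DN)\}.\tag{1}$$
There are at most $t$ reads, and $\Pr[E_J=e]\le\kappa/N$. Hence
$$\#\{\text{heavy cells}\}\le uS,\qquad |A(e)|\le t\kappa D,\qquad \#\{e:c\in A(e)\}\le \frac{tDN}{uS}.\tag{2}$$

### C.2 Short Descriptions Reach Few Atoms

A *predictor* is a distribution $\nu$ on prompts together with a guess $h(q)$ for each $q$ in its support.

**Lemma 6.** Let $m\ge1$ be an integer and $L\Lambda\le\varepsilon\sqrt n$. Fix a family of at most $n^{m/4}$ predictors. For all but an $n^{-m/4}$ fraction of libraries, every predictor in the family has a set $U$ of at most $mL$ atoms such that
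$$\nu\{q:\ q\text{ is sensitive},\ h(q)\text{ is correct},\ q\text{ uses an atom outside }U\}\le\varepsilon .$$

*Proof.* Fix a predictor, and call $F$ bad if no such $U$ exists. Draw $q_1,\dots,q_m$ independently from $\nu$. Let $\mathcal W$ be the event that each $q_a$ is sensitive, is guessed correctly, and uses an atom not used by $q_1,\dots,q_{a-1}$. For every bad $F$ we have $\Pr[\mathcal W]\ge\varepsilon^m$.

Now fix $q_1,\dots,q_m$. We encode any $F$ for which $\mathcal W$ holds. Evaluate the prompts in order, and let $j_a$ be the last step of $q_a$ whose atom has not occurred before. Record $j_a$ and the values of the new atoms preceding that step.

The decoder can then list the states $v$ for which giving value $v$ to the atom of step $j_a$ lets the evaluation finish, using no further unknown atom, with answer $h(q_a)$. This list contains the true value. By sensitivity it has at most $\Lambda$ members. Record the position of the true value in it. After the last prompt, record the values of all atoms that have not occurred.

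Exactly $N-m$ values are recorded in full. So at most $n^{N-m}(L\Lambda)^m$ libraries satisfy $\mathcal W$. Averaging over the prompts, the fraction of bad libraries is at most $(L\Lambda/(\varepsilon n))^m\le n^{-m/2}$. A union bound over the family finishes the proof. ∎

### C.3 Hiding a Diffuse Set of Reads

**Lemma 7.** Let $k\ge1$ be an integer, $0<u\le1/100$, $p=u^{16k}$ and $R=\lceil p^{-k-1}\rceil$. Let $C$ and $C^\circ$ be random sets of cells with $\Pr[c\in C]\le p$ for every $c$. Put
$$b=\mathrm{KL}(C\cup V\,\|\,C^\circ\cup V),$$
where $V$ is an independent $p$-random set. Let $T$ be the union of $R-1$ copies of $C^\circ$ and a $2u$-random set, all independent of each other and of $C,C^\circ$. Then
$$\mathrm{TV}(C\cup T,\ C^\circ\cup T)\le\frac{10(b+1)}{k\ln(1/p)}+2u .$$

The bound does not involve the sizes of $C$ and $C^\circ$.

*Proof.* We may assume $b<\infty$.

**Step 1: Resample.** Let $\ell$ be the density of $C\cup V$ with respect to $C^\circ\cup V$. Let $(Z,V')$ have density $\ell(Z\cup V')$ with respect to the law of $(C^\circ,V)$. Then $Z\cup V'$ is distributed as $C\cup V$. In particular, $\Pr[c\in V']\le2p$ for every $c$.

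Put $\pi_c=\Pr[c\in V'\mid Z,\ V'\cap[c-1]]$. The divergence of $(Z,V')$ from $(C^\circ,V)$ equals $b$, so the chain rule gives
$$\mathrm{KL}(Z\|C^\circ)+\sum_c\mathbb E\,\mathrm{kl}(\pi_c\|p)=b.\tag{3}$$

**Step 2: Remove a small fragment.** Call $c$ *large* if $\pi_c>p^{3/4}$, and let $G$ be the set of large cells in $V'$. For large $c$,
$$\mathrm{kl}(\pi_c\|p)\ge\pi_c\big(\ln(\pi_c/p)-1\big)\ge\tfrac18\pi_c\ln(1/p).$$
By (3), $\mathbb E|G|\le8b/\ln(1/p)$.

Let $V''$ be an independent $\sqrt p$-random set. Put
$$H=(V'\setminus G)\cup V'',\qquad s=1-(1-p)(1-\sqrt p).$$
Let $\tilde\pi_c$ be $0$ for large $c$ and $\pi_c$ otherwise. We claim that
$$(\tilde\pi_c-p)^2\le2p^{3/4}\,\mathrm{kl}(\pi_c\|p).$$
For large $c$, this follows from $\mathrm{kl}(\pi_c\|p)\ge\pi_c>p^{3/4}$. Otherwise it follows from $\mathrm{kl}(\pi\|p)\ge(\pi-p)^2/(2\max\{\pi,p\})$.

Given $Z$ and the earlier coordinates of $V'$ and $V''$, cell $c$ lies in $H$ with probability $s+(1-\sqrt p)(\tilde\pi_c-p)$. Apply the chain rule, convexity, and $\mathrm{kl}(x\|s)\le(x-s)^2/(s(1-s))$. The expected divergence of the law of $H$ given $Z$ from that of an $s$-random set is at most
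$$\sum_c\frac{\mathbb E(\tilde\pi_c-p)^2}{\sqrt p}\le2p^{1/4}b.\tag{4}$$

Let $\alpha(Z)$ be the density of $Z$ with respect to $C^\circ$. Let $\beta(Z,H)$ be the conditional density of $H$ given $Z$ with respect to an $s$-random set. Define
$$\mathcal T=\{\alpha\le p^{-k},\ \beta\le2,\ |G|\le k\},\qquad\theta=1-\Pr[\mathcal T].$$

By (3), $\mathbb E(\ln\alpha)_+\le b+1$. The event $\{\beta>2\}$ loses at least half its probability when $H$ is replaced by an independent $s$-random set. So (4) and Pinsker's inequality give $\Pr[\beta>2]\le2\sqrt{p^{1/4}b}$. Markov's inequality now yields
$$\theta\le\frac{(b+1)+8b}{k\ln(1/p)}+2\sqrt{p^{1/4}b}\ \le\ \frac{10(b+1)}{k\ln(1/p)}+u.\tag{5}$$
The last step uses the AM–GM inequality and $k\ln(1/p)\,p^{1/4}\le u$.

**Step 3: Hide the three parts.** Let $R'=\lceil p^{-1/4}\rceil$. The *reference* experiment draws, independently, copies $Z_1,\dots,Z_R$ of $C^\circ$, $s$-random sets $H_1,\dots,H_{R'}$, and a $u$-random set $V^*$.

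The *planted* experiment also draws $(Z,H,G)$. It replaces a uniformly chosen $Z_a$ by $Z$, a uniformly chosen $H_i$ by $H$, and $V^*$ by $V^*\cup G$. Its density with respect to the reference is at least
$$\Phi=\frac1{RR'}\sum_{a,i}\varphi(Z_a,H_i,V^*),$$
where
$$\varphi(z,h,v)=\alpha(z)\beta(z,h)\sum_{g\subseteq v}u^{-|g|}\Pr[G=g,\ \mathcal T\mid Z=z,H=h].$$
Under the reference, $\mathbb E\Phi=\mathbb E\varphi=1-\theta$. We bound the terms of $\mathbb E\Phi^2$, indexed by $(a,i)$ and $(a',i')$.

- If $a=a'$, the term is at most $2p^{-k}u^{-k}$, since this bounds $\varphi$ pointwise. These terms form a $1/R$ fraction.
- If $a\ne a'$ and $i=i'$, averaging one factor over $Z_{a'}$ bounds it by $2u^{-k}$. These terms form at most a $1/R'$ fraction.
- Otherwise the term equals $\mathbb E[u^{-|G\cap G'|};\ \mathcal T,\mathcal T']$ for two independent copies. On $\mathcal T$ we have $|G|\le k$, and each cell lies in $G'$ with probability at most $2p$. So the term is at most $(1-\theta)^2+2kp\,u^{-k}$.

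Therefore
$$\operatorname{Var}\Phi\le u^{-k}\big(2p+2p^{1/4}+2kp\big)\le u^2 .$$
The two experiments are within total variation distance $\mathbb E(1-\Phi)_+\le\theta+u$.

Finally, take the union of all sets in each experiment. We have $Z\cup H\cup G=Z\cup V'\cup V''$, which is distributed as the union of $C$ and an independent $s$-random set. So the two unions are distributed as $C\cup T'$ and $C^\circ\cup T'$. Here $T'$ consists of $R-1$ copies of $C^\circ$ and an independent random set of density at most $R's+u\le2u$. Adding independent cells raises that density to $2u$ and cannot increase the distance. Now apply (5). ∎

### C.4 Proof of Theorem 1

Set
$$u=\Big(\frac{\varepsilon}{100\sigma\kappa L}\Big)^2,\quad p=u^{16k},\quad R=\lceil p^{-k-1}\rceil,\quad D=\frac1{\varepsilon p},\quad m=\Big\lfloor\frac{\varepsilon N}{\kappa L}\Big\rfloor .$$
The hypotheses give $\varepsilon N\ge\kappa L$, so $m\ge\varepsilon N/(2\kappa L)$. We have $M=u^{-20k}$ and $t\le kL$. These give $t\kappa D/u\le M$ and, since $S\ge M^{k+1}$, also $Rt\le uS$.

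Define the modules by (1). Parts (a) and (b) follow from (2). Let $\mathcal M$ be the event in (c).

**Step 1: The cache confines the atoms.** Let $Q_1=Q,Q_2,\dots,Q_R$ be independent prompts. Let $O$ be the union of $C(Q_1),\dots,C(Q_R)$ and an independent $2u$-random set. Given $O=o$, the probability of $(q_1,\dots,q_R)$ is proportional to
$$\prod_a\mu(q_a)\cdot\mathbf 1\Big[\bigcup_aC(q_a)\subseteq o\Big]\cdot(2u)^{-|\bigcup_aC(q_a)|}.$$
This expression can be computed by running the controller, given only the trunk, the heavy set, the set $o$, and the contents of these cells. The same data determine the reasoner's output on each prompt in the support. They therefore describe a predictor whose distribution is the law of $Q$ given $O=o$.

By a Chernoff bound, the random set has at most $4uS$ cells except with probability $e^{-2uS/3}\le\varepsilon$. In that case the data involve at most $6uS$ cells. Each is heavy, in $o$, or both. The number of possible descriptions, over all libraries and weights, is thus at most
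$$2^B\Big(\frac{e}{6u}\cdot3\cdot2^w\Big)^{6uS}\le2^{B+6\sqrt u\,Sw}\le2^{0.11\,\varepsilon N\log n/(\kappa L)}\le n^{m/4}.$$

Apply Lemma 6 to this family and discard its exceptional libraries. We obtain sets $U(o)$ of at most $mL\le\varepsilon N/\kappa$ atoms. Put $U(o)=\emptyset$ when the data involve too many cells. Then
$$\Pr[\mathcal M,\ E_J\notin U(O)]\le2\varepsilon.\tag{6}$$

**Step 2: A typical step carries little information.** Let $Y=C(Q)\cup V$, where $V$ is an independent $p$-random set. Conditional on any routing,
$$I(Q;Y)\le\mathbb E_Q\,\mathrm{KL}(C(Q)\cup V\,\|\,V)\le t\ln(1/p).$$
Under the same conditioning, coverage gives for each class $\mathcal J$
$$\sum_{j\in\mathcal J}H(E_j\mid Y)\ge H\big((E_j)_{j\in\mathcal J}\mid Y\big)\ge|\mathcal J|\ln(N/\kappa)-t\ln(1/p).$$
Sum over the $r$ classes, divide by $L$, and average over routings. Since conditioning reduces entropy,
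$$I(E_J;Y)\le\ln\kappa+\tau\ln(1/p).$$

Let $a_e=\Pr[\mathcal M,\ E_J=e]$. Let $b_e$ be the divergence of the law of $Y$ given this event from the law of $Y$. Then
$$\sum_ea_eb_e\le I\big((E_J,\mathbf 1_{\mathcal M});Y\big)\le I(E_J;Y)+\ln2 .$$
Consequently
$$\sum_ea_e(b_e+1)\le(\tau+1)\ln(1/p).\tag{7}$$

**Step 3: A missed atom is hidden.** Atoms with $a_e<\varepsilon/N$ contribute at most $\varepsilon$ to $\Pr[\mathcal M]$. Fix any other atom $e$, and condition on $\{\mathcal M,E_J=e\}$. Cells of $A(e)$ are then never read. By (1), every other cell lies in $C(Q)$ with probability at most $1/(DNa_e)\le p$.

Apply Lemma 7, with $C$ distributed as $C(Q)$ under this conditioning and $C^\circ$ as $C(Q)$ without it. This gives
$$\Pr[e\in U(O)\mid\mathcal M,E_J=e]\le\Pr[e\in U(O)]+\frac{10(b_e+1)}{k\ln(1/p)}+2u .$$
Multiply by $a_e\le\kappa/N$, sum over these atoms, and use (7):
$$\Pr[\mathcal M,\ E_J\in U(O)]\le\varepsilon+\frac\kappa N\,mL+\frac{10(\tau+1)}k+2u\le4\varepsilon .$$
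Together with (6), this proves (c). ∎

### C.5 Proof of Corollary 2

By (a) and (b), at most $M^2N^2/S$ ordered pairs of atoms have intersecting modules. By diversity, two steps of $Q$ form such a pair with probability at most $L^2M^2N/(S\Gamma)\le\varepsilon$.

So with probability at least $\rho-7\varepsilon$, the prompt is solved, its modules are disjoint, and $A(E_J)$ is read. When the modules are disjoint, at most $t$ of them are read. The same probability is therefore at most $\rho t/L$. ∎

## Appendix D: Proofs of Theorems 3 and 4

**Proof roadmap.** We reveal a small random part of the library and of the weights. For most atoms, many solved prompts then lack only that atom and its module, which lets us decode the atom. Theorem 4 uses this decoder directly. For Theorem 3, cells with two meanings or reads out of order would let the decoder compress the library.

Condition 2 holds throughout. In particular $S=\Theta(N)$, and addresses take $O(\log n)$ bits.

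### D.1 Two Tools

**Lemma 8 (Survival).** Let $\mathcal G$ be a set of prompts of mass $g$. Suppose that each prompt in $\mathcal G$ *needs* at most $T$ items, and that each item is needed by mass at most $\eta$. Keep each item independently with probability $\xi$. A prompt *survives* if all its needs are kept. Then the survivors have mass at least $g\xi^T/2$, except with probability $4T\eta/(g\xi^{2T})$.

*Proof.* The surviving mass has mean at least $g\xi^T$. Prompts with disjoint needs survive independently, so its variance is at most $gT\eta$. Apply Chebyshev's inequality. ∎

Suppose a decoder has the trunk, the values of some *known atoms*, and the contents of some *known cells*. Given $(e,j)$, the *voters* are the prompts whose first $j-1$ atoms are known and whose $j$-th atom is $e$. The decoder can list them, and their mass is at most $\kappa/N$.

**Voting principle.** Suppose that each voter names at most $v$ candidates, computed from known data, and that the right candidate is named by mass at least $1/(\omega N)$. At most $\kappa v\omega$ candidates reach that mass. So the rank of the right candidate is a hint of $O(\log(2v\omega))$ bits that identifies it.

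**Lemma 9 (Local decoding).** Let $\mathcal S$ be a set of solved prompts with $E_j=e$, of mass at least $1/(\omega N)$. Suppose that all their other steps use known atoms. Suppose also that each of their runs reads at most $t'$ unknown cells, all from one set of $a\ge1$ cells. Then a hint of $O(\log(2a\omega\Lambda))$ bits lets the decoder compute $F(e)$ by reading at most $t'$ cells of that set.

*Proof.* Losing a factor of at most $(a+1)^t$ in mass, we may assume that all prompts in $\mathcal S$ read the same sequence of unknown cells. The hint includes $j$ and the length of this sequence.

Each voter names the first unknown cell that its run reads. By the voting principle, a hint identifies the first cell of the sequence. The decoder reads it and repeats until the sequence is exhausted.

Next, each voter whose run uses only known cells lists the states $v$ for which setting $F(e)=v$ completes the evaluation, with no further unknown atom, and yields the reasoner's output. It votes for this list if the list has at most $\Lambda$ members. Every prompt in $\mathcal S$ is solved, so it votes for the true value. One more hint identifies that value. ∎

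### D.2 Proof of Theorem 3

Apply Theorem 1 with $r=L$. Let $\varepsilon\to0$ so slowly that its hypotheses hold and
$$M^{20L}\le\Gamma,\qquad M^4\le\log n,\qquad B\le N\log n/M^4 .$$
Note that $M\to\infty$ and $S\ge N/2$.

Call a solved prompt *regular* if its $L$ modules are disjoint and all of them are read. By Theorem 1 and Corollary 2, solved prompts that are not regular have mass $o(1)$. Since $t=L$, a regular prompt reads exactly one cell $c_j\in A(E_j)$ for each $j$, and nothing else.

**Step 1: Reveal a small core.** Consider two kinds of sets of regular prompts.

- For $c\in A(e)$, the set $\mathcal G(e,j,c)$ consists of those with $E_j=e$ and $c_j=c$.
- The set $\mathcal G'(e,j)$ consists of those with $E_j=e$ in which some step $j'$ uses $y_j$ but $c_{j'}$ is read before $c_j$.

There are at most $2LNM$ such sets. Those of mass below $1/(NM^2)$ have total mass $o(1)$.

Apply Lemma 8 to each remaining set. A prompt needs the atoms of its other steps, and we take $T=L$, $\eta=L/(N\Gamma)$ and $\xi=M^{-5}$. Each set fails with probability $O(M^{-8})$. By Markov's inequality, some choice keeps $O(N/M^5)$ atoms and has $O(N/M^7)$ failing sets. Each set has mass at most $\kappa/N$, so the failing sets have total mass $o(1)$.

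Call the remaining sets *good*. The survivors of each good set have mass at least $M^{-5L-2}/(2N)$.

Give the decoder the trunk and, for each kept atom, its name, its value, its module, and the contents of its module. This costs $O(N\log n/M^4)$ bits. An $N$-bit mask marking a set of atoms fits within the same bound.

Below we describe $F$ in $N\log n-\Omega(N\log n/M^3)$ bits whenever a claim fails. Only an $o(1)$ fraction of libraries have such descriptions, and we discard them.

**Step 2: Cells have one meaning.** Say that $c$ is *linked* to $e$ if some $\mathcal G(e,j,c)$ is good. The survivors of that set read no unknown cell other than $c$. By Lemma 9, the content of $c$ and a hint of $o(\log n)$ bits determine $F(e)$. The decoder finds the address of $c$ from the hint.

Suppose that at least $N/M^2$ cells are linked to two atoms. Each atom is linked to at most $M$ cells. A greedy choice therefore gives $m=\lceil N/(2M^3)\rceil$ such cells with disjoint pairs of atoms.

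Describe $F$ by the revealed data, a mask of these $2m$ atoms, their hints, the $m$ cell contents in the order first requested, and the other $N-2m$ values. Since $w\le(2-\delta)\log n$, the length is at most
$$N\log n-(\delta-o(1))\,m\log n ,$$
which we have excluded.

So fewer than $N/M^2$ cells have two links. By Theorem 1(b), the prompts that read any of them have mass at most $2/M$. Let $\lambda(c)$ be the atom linked to $c$ when it is unique, and arbitrary otherwise. Outside mass $o(1)$, every solved prompt is regular and has $\lambda(c_j)=E_j$ for all $j$.

**Step 3: Reads follow the routing.** Suppose that $\mathcal G'(e,j)$ is good. Each voter runs the controller until it first needs an unknown cell. It names every argument of every kept atom whose module contains a cell read so far. By Theorem 1(b), it names at most $2dLM$ states.

On a survivor, all reads before $c_j$ are known. They include $c_{j'}\in A(E_{j'})$, and the kept atom $E_{j'}$ has $y_j=F(e)$ as an argument. By the voting principle, $o(\log n)$ bits determine $F(e)$ without any further read.

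If this held for $N/M$ atoms, replacing their values by hints would save $(1-o(1))N\log n/M$ bits, which we have excluded. So the good sets $\mathcal G'(e,j)$ have total mass at most $L\kappa/M=o(1)$. The other sets $\mathcal G'(e,j)$ have total mass $o(1)$ by Step 1. ∎

### D.3 Proof of Theorem 4

Put $T=t+L$. Let $\xi\to0$ so slowly that $D=\xi^{-2T-2}$ satisfies $D^3\le\Gamma$ and $\log D=o(\log n)$. Define the modules by (1) with $u=\xi$.

By (2), $O(ND^2/\xi)$ pairs of atoms have intersecting modules. By diversity, $A(E_1),\dots,A(E_L)$ are therefore disjoint with probability $1-o(1)$.

For $0\le t'\le t$, let $\mathcal G(e,j,t')$ be the set of solved prompts with $E_j=e$ that read exactly $t'$ cells of $A(e)$. There are $O(N)$ such sets. Those of mass below $\xi/N$ have total mass $O(\xi)$.

Apply Lemma 8 to each remaining set. A prompt needs the atoms of its other steps and the light cells it reads outside $A(e)$. By diversity and (1), we may take $\eta=L/(DN)$. Each set then fails with probability $O(\xi)$. Fix a choice with $O(\xi N)$ kept items and $O(\xi N)$ failing sets, and call the other remaining sets *good*.

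The adapter stores the trunk, the kept atoms with their values, and the kept and heavy cells with their contents. This takes $o(N\log n)$ bits.

The survivors of a good set $\mathcal G(e,j,t')$ have mass at least $\xi^{T+1}/(2N)$. Each reads at most $t'$ unknown cells, all in $A(e)$. By Lemma 9 and (2), a hint of $o(\log n)$ bits recovers $F(e)$ with at most $t'$ reads. For each atom that has a good set, the adapter stores the hint for one with the smallest $t'$.

With probability $1-o(1)$, the prompt $Q$ lies in a good set with indices $e=E_J$ and $j=J$. So atoms without a good set have total probability $o(1)$. Since each has probability $\Omega(1/N)$, there are $o(N)$ of them. The adapter stores their values directly, and its total size remains $o(N\log n)$.

Finally, with probability $1-o(1)$, $t(E_J)$ is at most the number of cells of $A(E_J)$ read on $Q$. When the modules are disjoint, these numbers sum over the steps to at most $t$. Since $t(e)\le t$ always, $\mathbb E\,t(E_J)\le t/L+o(1)$. ∎

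## Appendix E: Proof of Proposition 5

**(a)** Fix $x\in X^d$ and $v\in X$. By a Chernoff bound, more than $2K/n$ skills send $x$ to $v$ with probability at most $e^{-K/(3n)}\le n^{-d-2}$. So with probability at least $1-1/n$ this happens for no pair $(x,v)$. Every input and every output then takes each value with probability at most $2/n$, given everything before it.

Associate with step $j$ the $d+1$ positions formed by $j$ and its arguments. Each such set meets at most $(d+1)\Delta$ others. Greedy coloring gives $(d+1)\Delta+1$ classes within which these sets are disjoint.

Prescribing the atoms of steps $\mathcal J$ in one class prescribes $|\mathcal J|$ skill names and $d|\mathcal J|$ values, all at distinct positions. Exposing the positions in order bounds the probability by $(2^d/(Kn^d))^{|\mathcal J|}$.

**(b)** By a Chernoff bound, with probability at least $1-ne^{-K/(3L^2)}\ge1-1/n$, every state is the value of at most $(1+1/L)K$ atoms. By induction, $\Pr[y_j=v]\le(1+1/L)^j/n\le3/n$. The next skill name is uniform and independent of $y_j$.

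**(c)** For $j<j'$, the name $i_{j'}$ is uniform and independent of $E_j$. This gives diversity. The first step takes only inputs, so $E_1$ is uniform.

**(d)** The skill names are distinct except with probability at most $L^2/K$. Fix a prompt with distinct names, a step $j$ and a state $v$. Compare the true evaluation with the one in which $F(E_j)$ is reset to $v$.

Follow a path in the routing from $j$ to $L$, exposing the skill tables in order. If the two evaluations differ at one step of the path, they consult different entries of a fresh table at the next. They then agree there with probability $1/n$.

So the probability that $v\ne F(E_j)$ and the answers agree is at most $L/n$. The expected number of such $v$ is at most $L$. Markov's inequality and a union bound over $j$ give $L^2/\Lambda$. ∎
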